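\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[description]{leftmargin=1em, style=sameline}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Oracle Lower Bounds for Nonsmooth\\ Convex Optimization via Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bounds of Braun, Guzm\'an and Pokutta
for minimizing Lipschitz convex functions over the box and over
$L^p$-balls. It covers every local oracle and both the large-scale and
the low-scale regime. The bounds hold in expectation and with high
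probability, also for algorithms that may err. The hard instances are
maxima of affine functions given by one formula. We show that a run of
an algorithm is determined by the unordered set of pieces that it meets,
with one sign for each piece, and we count these sets. The proof uses
neither entropy nor the conditional distribution of the instance given
the oracle answers. It also shows that below the query bound the
probability of success is exponentially small.
\end{abstract}

\section{Introduction}

An oracle lower bound says how often a method must inspect its input,
however much it computes between inspections. In convex optimization the
input is a function, and a \emph{local} oracle may report anything about
this function that is visible arbitrarily close to the query point.
Values and subgradients are the usual examples.

Consider $1$-Lipschitz convex functions on the unit $L^p$-ball of
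$\RR^n$, to be minimized with accuracy $\eps$, and let
$r\coloneqq\max\{p,2\}$. Braun, Guzm\'an and Pokutta~\cite{BGP} found
distributions of instances on which every algorithm, with any local
oracle, needs
\begin{itemize}
\item $\Omega(n\log(1/\eps))$ queries on the box, $p=\infty$;
\item $\Omega(1/\eps^r)$ queries in the \emph{large-scale} regime
  $\eps\ge n^{-1/r}$;
\item $\Omega(n\log(1/\eps))$ queries in the \emph{low-scale} regime
  $\eps\le n^{-1/r-\gamma}$, with $\gamma>0$ fixed.
\end{itemize}
These bounds hold in expectation and with high probability, and they
persist when the algorithm is allowed a bounded probability of error.

We prove all of this by one counting argument. An instance hides $M$
signs in $M$ affine pieces. With $t$ queries an algorithm typically meets
at most $t$ pieces. There are up to $(2M)^t$ \emph{sequences} of $t$
signed labels, and comparing this number with $2^M$ gives only
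$t=\Omega(M/\log M)$. But the order is redundant: the \emph{set} of signed
labels already determines the run. There are only
$\sum_{j\le t}\binom Mj2^j$ such sets, which gives $t=\Omega(M)$.

\subsection*{Related work}

The worst-case bounds are due to Nemirovski and Yudin~\cite{NY}. So are
the two basic kinds of hard instance, maxima of signed coordinates and
functions built on nested intervals; see also~\cite{Nem}. Their bounds
for randomized algorithms lose a logarithmic factor, which~\cite{BGP}
traces to a union bound over trajectories.

The proof in~\cite{BGP} removes this factor with information theory. It
bounds the complexity of a string guessing problem by Fano's inequality,
and emulates particular subgradient oracles by the guessing oracle. To
reach all local oracles, it perturbs the instances at random and follows
the conditional law of the perturbations along the run. For the box this
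requires a second recursive construction. The low-scale case with $p<2$
also uses Dvoretzky's theorem. We keep three ideas from~\cite{BGP}: the
packing property, the maximal oracle, and random perturbation as a way to
prevent ties.

For the Euclidean large-scale bound, direct proofs were given by
Woodworth and Srebro~\cite{WS} and by Garg, Kothari, Netrapalli and
Sherif~\cite{GKNS}. The latter is short, but it treats one particular
subgradient oracle and does not produce the factor $\log(1/\eps)$.
Diakonikolas and Guzm\'an~\cite{DG} handle local oracles and parallel
queries in sufficiently high dimension. Mart\'inez-Rubio and
Guzm\'an~\cite{MG} carry the approach of~\cite{BGP} to settings where the
domain and the Lipschitz condition use different norms.

The closest recent work is by Obozov and Gasnikov~\cite[Section~3]{OG}.
They bound the expected number of first-order queries in the Euclidean
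setting, for all dimensions and accuracies. They also cover smooth and
strongly convex functions, which we do not. Their family is finite, with
one signed coordinate term and one discrete random offset for each
coordinate and scale, together with additional guard terms. Ours is of
the same type, without guards. The analyses differ: theirs maintains a
product form for the conditional law of the hidden terms and charges each
query by an amortized argument.

Two further ideas come from other fields. Describing a run by a small
labelled subset is \emph{sample compression}, due to Littlestone and
Warmuth~\cite{LW}. Our count of subsets is the one that bounds the size of
a compression scheme in terms of the VC dimension~\cite{FW}. Our treatment
of ties, which freezes all offsets but one, follows the proof of the
isolation lemma~\cite{MVV}.

\subsection*{Contribution}

The orders of the lower bounds are known. The contribution is the proof,
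which relies on no earlier lower bound.

\begin{description}
\item[Counting in place of conditioning.]
The whole analysis of algorithms consists of two comparisons between a
pair of runs, Lemmas~\ref{lem:record} and~\ref{lem:ties}. Both apply
directly to an arbitrary local oracle. We need no auxiliary guessing
problem and no estimate of the progress made by a query.

\item[One family for all regimes.]
Formula~\eqref{eq:pieces} defines the instances without recursion, and
Lemma~\ref{lem:family} checks all that we need about them. One explicit
linear map places them on any $L^p$-ball.

\item[An exponential tail.]
Theorem~\ref{thm:main} has absolute constants and holds for all $n$, $p$
and $0<\eps<1$. It bounds the probability of success within $\tau$ queries
by $2^{-\tau}$, where $\tau$ has the order of the lower bound. The
distributional, high-probability and bounded-error statements all follow
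from this inequality.
\end{description}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Instances and approximate minima}

Logarithms are binary, and $1/\infty=0$. Let
$B_p\coloneqq\{x\in\RR^n:\|x\|_p\le1\}$, and let $\mathcal F_p$ be the
class of convex functions on $B_p$ that are $1$-Lipschitz for
$\|\cdot\|_p$. We call $x\in B_p$ an \emph{$\eps$-minimum} of $f$ if
$f(x)<\min_{B_p}f+\eps$. The substitution $f\mapsto LRf(\cdot/R)$ gives
results for radius $R$ and Lipschitz constant $L$, with $\eps/(LR)$ in
place of $\eps$.

\subsection{Oracles and algorithms}

Two functions have the same \emph{germ} at $x$ if they agree on a
neighborhood of $x$. An oracle is \emph{local} if its answer depends only
on the query $x$ and on the germ of the instance at $x$. The germ thus
determines the answer of every local oracle, so we assume from now on
that the oracle returns the germ.

A deterministic algorithm maps the queries and answers so far either to a
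new query or to an output point. We let it stop with output $0$ wherever
its rule is undefined, so that it can be run on any function. A
randomized algorithm is a random deterministic algorithm, independent of
the instance. We write $T$ for the number of queries, and $\mathsf S$ for
the event that the algorithm stops and outputs an $\eps$-minimum. A germ
includes the function value, so an algorithm can return the best of its
first $t$ queries. Hence our bounds also apply to the first time that an
$\eps$-minimum is queried.

Fix a distribution of instances, known to the algorithm. The algorithm
has \emph{error at most $P_e$} if $\PP[\mathsf S]\ge1-P_e$. Following
\cite{BGP}, a lower bound on \emph{distributional complexity} is a lower
bound on $\EE[T]$ for all such algorithms. A lower bound $\tau$ on
\emph{high-probability complexity} means that they all satisfy
$\PP[T\ge\tau]\ge1-P_e-o(1)$. Exact algorithms are the case $P_e=0$.
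Distributional lower bounds imply randomized and worst-case ones.

\section{Source of hardness: counting active pieces}
\label{sec:counting}

Let $I$ be a set of $M\ge1$ \emph{labels}, and let $D$ be a set of $M2^M$
real numbers, the \emph{offsets}. Suppose that for every sign string
$s\in\{\pm1\}^I$ and every label $b\in I$ we are given an affine function
$\ell^s_b$. For $\delta\in D^I$ consider the instance
\begin{equation}\label{eq:max}
  f_{s,\delta}(x)\coloneqq\max_{b\in I}\bigl(\ell^s_b(x)+\delta_b\bigr).
\end{equation}
A label, or its piece $\ell^s_b+\delta_b$, is \emph{active} at $x$ if it
attains this maximum. By continuity, $f_{s,\delta}$ coincides near $x$ with
the maximum of the pieces active at $x$. These pieces therefore determine
the oracle answer.

We require two properties, for all $\delta\in D^I$ and all $s\ne s'$.
\begin{enumerate}[label=(P-\arabic*), leftmargin=*]
\item\label{P:pack} \emph{Packing.} The functions $f_{s,\delta}$ and
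  $f_{s',\delta}$ have no common $\eps$-minimum.
\item\label{P:share} \emph{Sharing.} If
  $f_{s,\delta}(x)\ge f_{s',\delta}(x)$, the label $b$ is active for
  $f_{s,\delta}$ at $x$, and $s_b=s'_b$, then $\ell^s_b=\ell^{s'}_b$.
\end{enumerate}
Sharing is automatic when $\ell^s_b$ depends on $s$ only through $s_b$. It
also permits some dependence on the other signs, which we shall use to
hide many signs in one coordinate.

\begin{proposition}\label{prop:count}
Assume \ref{P:pack} and \ref{P:share}, and draw $(s,\delta)$ uniformly from
$\{\pm1\}^I\times D^I$. Then for every algorithm and every integer $t\ge0$,
\[
  \PP[\mathsf S,\ T\le t]\le4^t(3/4)^M.
\]
\end{proposition}

By averaging, it suffices to treat a deterministic algorithm. We fix one,
and force it to stop after at most $t$ queries on every function. Define
the \emph{record} of its run on $f_{s,\delta}$ as the set
\[
  \mathcal R(s,\delta)\coloneqq
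  \{(b,s_b): b\text{ is active at some query}\}.
\]

\subsection{The record determines the run}

\begin{lemma}\label{lem:record}
If $\mathcal R(s,\delta)=\mathcal R(s',\delta)$, then the runs on
$f\coloneqq f_{s,\delta}$ and $f'\coloneqq f_{s',\delta}$ are identical.
\end{lemma}

\begin{proof}
Suppose that the runs agree so far. Then either both stop with the same
output, or both query the same point $x$. In the second case assume, by
symmetry, that $f(x)\ge f'(x)$.

Let $b$ be any label active for $f$ at $x$. The pair $(b,s_b)$ lies in the
common record, so $s_b=s'_b$, and \ref{P:share} gives
$\ell^s_b=\ell^{s'}_b$. Hence
\[
  f'(x)\ge\ell^{s'}_b(x)+\delta_b=f(x)\ge f'(x).
\]
So $f(x)=f'(x)$, and every active piece of $f$ at $x$ is an active piece of
$f'$. As the values are equal, the same argument applies with $f$ and $f'$
exchanged. The two functions thus have the same active pieces at $x$, and
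the runs receive the same answer.
\end{proof}

\subsection{The record is small}

A query at which many pieces tie could add many pairs to the record. The
offsets make this unlikely.

\begin{lemma}\label{lem:ties}
For every $s$ we have
$\PP_\delta\bigl[|\mathcal R(s,\delta)|>t\bigr]\le t\,2^{-M}$.
\end{lemma}

\begin{proof}
This is trivial for $M=1$, so let $M\ge2$. Fix a label $b$ and all offsets
except $\delta_b$. Run the algorithm on
\[
  g\coloneqq\max_{a\ne b}\,(\ell^s_a+\delta_a).
\]
This run does not depend on $\delta_b$. Call $b$ \emph{tied} if
$\ell^s_b(x)+\delta_b=g(x)$ at one of its queries $x$. At most $t$ values of
$\delta_b$ make $b$ tied. So the probability that some label is tied is at
most $Mt/|D|=t\,2^{-M}$.

Near a point where $b$ is inactive we have $f_{s,\delta}=g$. The runs on
$f_{s,\delta}$ and on $g$ therefore make the same queries, up to and
including the first query at which $b$ is active. If $b$ is not tied, then
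$\ell^s_b+\delta_b>g$ at that query, so $b$ is the only active label there.
Thus, if no label is tied, every label in the record is the only active
label at some query. There are at most $t$ such labels.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Fix $\delta$. By Lemma~\ref{lem:record}, strings with the same record lead
to the same output. By \ref{P:pack}, this output is correct for at most one
of them. There are $\sum_{j\le t}\binom Mj2^j$ possible records of size at
most $t$. Averaging over $\delta$, and using Lemma~\ref{lem:ties} for the
larger records, we obtain
\begin{align*}
  2^M\,\PP[\mathsf S]
  &\le t+\sum_{j\le t}\binom Mj2^j\\
  &\le\sum_{j=0}^M\binom Mj2^j4^{t-j}=4^t(3/2)^M.
\end{align*}
In the second inequality the term $j=0$ absorbs $t$, because $t+1\le4^t$.
\end{proof}

\section{Lower bounds for the box and for $L^p$-balls}
\label{sec:main}

\begin{theorem}\label{thm:main}
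Let $n\ge1$, $1\le p\le\infty$ and $0<\eps<1$. Put
$r\coloneqq\max\{p,2\}$ and $\tau\coloneqq K/80$, where
\[
  K\coloneqq
  \begin{dcases}
    \eps^{-r} & \text{if }\eps\ge n^{-1/r},\\
    n\log\frac{2}{\eps n^{1/r}} & \text{if }\eps<n^{-1/r}.
  \end{dcases}
\]
There is a finite indexed family of functions in $\mathcal F_p$ such that,
on a uniformly random member, every algorithm with any local oracle
satisfies
\begin{equation}\label{eq:tail}
  \PP[\mathsf S,\ T\le\tau]\le2^{-\tau}.
\end{equation}
In particular, if the algorithm has error at most $P_e$, then
\begin{align}
  \PP[\mathsf S,\ T>\tau]&\ge1-P_e-2^{-\tau},\label{eq:hp}\\
  \EE[T]&\ge(1-P_e-2^{-\tau})\,\tau.\label{eq:exp}
\end{align}
\end{theorem}

We first hide $k$ signs in each of $m$ coordinates, working on all of
$\RR^m$ and without normalizing. We then rescale the functions and move
them to $B_p$.

\subsection{Construction of the function family}

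Let $m,k\ge1$. The labels are the $M=mk$ pairs $(i,h)$ with a coordinate
$i\in\{1,\dots,m\}$ and a level $h\in\{0,\dots,k-1\}$. We read the signs as
the ternary digits of a point $z^s\in\RR^m$, and write $c^s_{ih}$ for the
part of $z^s_i$ above level $h$:
\[
  z^s_i\coloneqq\sum_{j=0}^{k-1}3^js_{ij},\qquad
  c^s_{ih}\coloneqq\sum_{j=h+1}^{k-1}3^js_{ij}.
\]
Define $f_{s,\delta}\colon\RR^m\to\RR$ by~\eqref{eq:max}, with
\begin{equation}\label{eq:pieces}
  \ell^s_{ih}(y)\coloneqq3^hs_{ih}\,(c^s_{ih}-y_i)+\frac{9^h}{2}.
\end{equation}
This piece penalizes $y_i$ for lying on the wrong side of $c^s_{ih}$, and
the more significant digits have the steeper penalties.

\begin{lemma}\label{lem:family}
Let all offsets lie in $[0,\eta]$, where $\eta<1/2$. Then
\begin{enumerate}
\item\label{it:low} $f_{s,\delta}(z^s)\le\eta-1/2$;
\item\label{it:high} $\max\{f_{s,\delta},f_{s',\delta}\}\ge1/2$ everywhere,
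  if $s\ne s'$;
\item\label{it:share} property \ref{P:share} holds at every point of
  $\RR^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_{j<h}3^j=(3^h-1)/2$, we have
\begin{equation}\label{eq:digits}
  \frac{3^h+1}{2}\le s_{ih}(z^s_i-c^s_{ih})\le\frac{3^{h+1}-1}{2}.
\end{equation}
The left inequality gives $\ell^s_{ih}(z^s)\le-3^h/2\le-1/2$, which proves
\ref{it:low}.

Suppose that $s$ and $s'$ differ in coordinate $i$, and let $h$ be the
highest level with $s_{ih}\ne s'_{ih}$. Then $c^s_{ih}=c^{s'}_{ih}$, and the
two pieces with label $(i,h)$ have opposite slopes. So for all $y$,
\begin{equation}\label{eq:V}
  \max\{f_{s,\delta}(y),f_{s',\delta}(y)\}
  \ge3^h|y_i-c^s_{ih}|+\frac{9^h}{2}.
\end{equation}
This proves \ref{it:high}.

For \ref{it:share}, suppose that $s_{ij}=s'_{ij}$ but
$\ell^s_{ij}\ne\ell^{s'}_{ij}$. Then $c^s_{ij}\ne c^{s'}_{ij}$, so
\eqref{eq:V} holds for this $i$ and some $h>j$. The piece
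$\ell^s_{ij}+\delta_{ij}$ has slope $\pm3^j$, and it is negative at $z^s$ by
\ref{it:low}. With \eqref{eq:digits} we get
\begin{align*}
  \ell^s_{ij}(y)+\delta_{ij}
  &<3^j|y_i-z^s_i|\\
  &\le3^{h-1}\Bigl(|y_i-c^s_{ih}|+\frac{3^{h+1}}{2}\Bigr)\\
  &\le\max\{f_{s,\delta}(y),f_{s',\delta}(y)\}.
\end{align*}
Hence $(i,j)$ is not active for $f_{s,\delta}$ at any point where
$f_{s,\delta}\ge f_{s',\delta}$. This is the contrapositive of
\ref{P:share}.
\end{proof}

\subsection{Transfer to the unit ball}

We use the standard comparison of the $L^p$ and $L^\infty$ norms through a
Hadamard matrix. The same matrix serves in~\cite{BGP} for the large-scale
case.

\begin{lemma}\label{lem:map}
If $m\le n$ is a power of two, there is a linear map
$A\colon\RR^n\to\RR^m$ with $A(B_p)\supseteq[-1,1]^m$ and
$\|Ax\|_\infty\le m^{1/r}\|x\|_p$ for all $x$.
\end{lemma}

\begin{proof}
By ignoring the last $n-m$ coordinates we may assume $n=m$. It then
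suffices to find $A$ with
\[
  \|x\|_p\le\|Ax\|_\infty\le m^{1/r}\|x\|_p,
\]
since such an $A$ is invertible and $A^{-1}$ maps $[-1,1]^m$ into $B_p$.
For $p\ge2$ take $Ax\coloneqq m^{1/p}x$. For $p<2$ let $H$ be the
$m\times m$ Kronecker power of
$\bigl(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr)$. Its entries are
$\pm1$, and $H/\sqrt m$ is orthogonal. For $A\coloneqq m^{1/p-1/2}H$,
H\"older's inequality gives
\begin{align*}
  \|x\|_p&\le m^{1/p-1/2}\|x\|_2=m^{-1/2}\|Ax\|_2\le\|Ax\|_\infty,\\
  \|Ax\|_\infty&\le m^{1/p-1/2}\|x\|_1\le m^{1/2}\|x\|_p.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\ge1$ be the largest power of two with $m\le n$ and
$\eps m^{1/r}<1$. Let $k\ge1$ be the largest integer with
$16^{k-1}\eps m^{1/r}<1$. If $\eps\ge n^{-1/r}$, then $2m\ge\eps^{-r}=K$.
Otherwise $2m>n$ and $16^k\eps n^{1/r}\ge1$, so $K\le2m(4k+1)$. In both
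cases $M=mk\ge K/10$.

Put
\[
  \rho\coloneqq\sum_{h<k}3^h\le4^{k-1},\qquad
  \Lambda\coloneqq3^{k-1}\rho\,m^{1/r}.
\]
By the choice of $k$ we have $\eps\Lambda<1$, so
$\eta\coloneqq(1-\eps\Lambda)/2$ lies in $(0,1/2)$. Choose any set
$D\subseteq[0,\eta]$ of $M2^M$ offsets. With $A$ from
Lemma~\ref{lem:map}, our instances are
\[
  F_{s,\delta}(x)\coloneqq f_{s,\delta}(\rho Ax)/\Lambda,
  \qquad x\in B_p.
\]
They belong to $\mathcal F_p$, because $f_{s,\delta}$ is convex and
$3^{k-1}$-Lipschitz for $\|\cdot\|_\infty$. They have the
form~\eqref{eq:max}, with offset set $D/\Lambda$, and they inherit
\ref{P:share} from Lemma~\ref{lem:family}\ref{it:share}.

To check \ref{P:pack}, note that
$z^s\in[-\rho,\rho]^m\subseteq\rho A(B_p)$. By
Lemma~\ref{lem:family}\ref{it:low}, every $\eps$-minimum $x$ of
$F_{s,\delta}$ satisfies
\[
  f_{s,\delta}(\rho Ax)<\eta-\tfrac12+\eps\Lambda=\tfrac12-\eta.
\]
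By Lemma~\ref{lem:family}\ref{it:high}, for given $x$ and $\delta$ this
holds for at most one $s$.

Now apply Proposition~\ref{prop:count} with $t=\lfloor\tau\rfloor$. Since
$M\ge8\tau$ and $(3/4)^8<1/8$, we get
\[
  \PP[\mathsf S,\ T\le\tau]\le4^{\tau}8^{-\tau}=2^{-\tau}.
\]
Subtracting this from $\PP[\mathsf S]\ge1-P_e$ gives~\eqref{eq:hp}. Then
$\EE[T]\ge\tau\,\PP[T>\tau]$ gives~\eqref{eq:exp}.
\end{proof}

\subsection{The box, the large-scale case and the low-scale case}

By~\eqref{eq:hp}, the high-probability complexity is $\Omega(K)$, with or
without errors. By~\eqref{eq:exp}, the distributional complexity is
$\Omega(K)$ for exact algorithms, and at least $(1-P_e)K/80-1$ for error
$P_e$. This is the bound $\Omega((1-P_e)K)$ in the sense of~\cite{BGP},
whose Proposition~III.3 also loses an additive constant. Some loss is
unavoidable, since a guess without any query succeeds with positive
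probability. It remains to evaluate $K$.

\subsubsection*{The box}
For $p=\infty$ we have $n^{1/r}=1$, so $K=n\log(2/\eps)$. For radius $R$ and
Lipschitz constant $L$ this becomes $n\log(2LR/\eps)$, and we obtain
\cite[Theorem~VI.5]{BGP}.

\subsubsection*{The large-scale case}
For $p<\infty$ and $\eps\ge n^{-1/r}$ we have $K=1/\eps^{\max\{p,2\}}$, and
we obtain \cite[Theorem~VI.3]{BGP}.\footnote{The range is printed there as
$\eps\ge1/n^{r}$. We read it as $\eps\ge1/n^{1/r}$, in agreement with
Figure~1 of that paper. On the printed range the bound would contradict
the $O(n\log(1/\eps))$ upper bound of the center of gravity method.}

\subsubsection*{The low-scale case}
Let $p<\infty$ and $\eps\le n^{-1/r-\gamma}$ with $\gamma>0$. Then
$\eps n^{1/r}\le\eps^{r\gamma/(1+r\gamma)}<1$, so
\[
  K\ge\frac{r\gamma}{1+r\gamma}\,n\log\frac1\eps
   \ge\frac{2\gamma}{1+2\gamma}\,n\log\frac1\eps.
\]
This gives the bounds of \cite[Propositions~V.5 and~VI.7]{BGP}, for every
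local oracle.

\end{document}
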